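# WORST CASES OF THE EXPANDING PRODUCTION PROBLEM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Johnson and Dantzig schedule a non-decreasing production rate over $T$ periods by a ruler construction, which they report usually ends after a few iterations. It is shown that their procedure, begun from their own starting solution, can take $2^{T/8-1}-1$ iterations. It can take $2^{\Omega(\sqrt T)}$ iterations even when all requirements and costs are integers of size $O(T^2)$.

We also count the linear pieces of the minimum cost as a function of the initial production rate. For non-negative integer data at most $U$, where $T^3\le U\le 2^{T/24}$, the largest possible number is $U\cdot2^{\Theta(\sqrt T)}$. The upper bound holds for every $U\ge 1$ and permits degeneracy.

## TABLE OF CONTENTS

1. Introduction
2. The Problem, Its Dual, and the Ruler Procedure
3. A Chain of Levers
4. The Number of Iterations
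5. Cost Curves with Many Pieces
6. A Special Splitting Property
7. The Matching Upper Bound
8. More General Cases

## 1. INTRODUCTION

Johnson and Dantzig [1] treat a production model related to that of Hoffman and Jacobs [2]. They prove that every basic solution can be drawn with a ruler, and they solve the case of convex requirements outright. For other requirements they give an iterative procedure without a bound on its length. We ask how much this simple structure guarantees.

Exponential examples are familiar in general linear programming. The first for the largest-coefficient rule is due to Klee and Minty [3]; see Black [4] for many other rules. Murty [5] obtained parametric cost curves with exponentially many pieces. Gärtner, Helbling, Ota and Takahashi [6] obtained them from the Klee–Minty cube itself. The counting arguments of #4 and #5 are adapted from [3] and [6].

Those constructions are free to choose their matrices. Here there is just one matrix for each $T$, and its variables cannot be rescaled. Bad examples are also known for networks [7, 8], but they need large numbers. With polynomially bounded integer data, a network problem admits only polynomially many strictly improving pivots.

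Two neighboring models behave well. If changes of rate are neither charged nor restricted, the dynamic programming value function has $O(T)$ pieces [9, 10]. If there are bounds on values and on first and second differences, but no costs, the reachable states form a polygon with $O(T)$ sides [11]. For the model of [1] we know of no earlier superpolynomial lower bound on iterations or pieces, nor of a subexponential upper bound on pieces.

Theorem 1 gives the examples for the ruler procedure. Theorems 2 and 3 determine the worst-case number of pieces, up to the constant multiplying $\sqrt T$ in the exponent, for $T^3\le U\le2^{T/24}$. The upper bound develops an observation in the proof of Theorem 1 of [1], that the equations come apart at a bend. It fails for general staircase programs (#8).

## 2. THE PROBLEM, ITS DUAL, AND THE RULER PROCEDURE

Let $r_t$ be the requirement at time $t$. Let $c_t,d_t,e_t$ be the unit costs of production, storage, and increase of rate. These non-negative integers are the *data*. The initial stock is zero and the initial rate is $x_0=\theta\ge0$. Put

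$$R_t=\sum_{s=1}^t r_s,\qquad C_i=e_i+\sum_{t=i+1}^T\bigl(c_t+(t-i)d_t\bigr).$$

With $y_i$ the increase of rate at time $i$, and $s_+=\max(s,0)$, the two problems are as follows. (Our $C$ and $Z$ are the $\bar R$ and $\bar X$ of [1].)

| Primal problem | Dual problem |
|---|---|
| Minimize $\sum C_iy_i$ | Maximize $\sum R_t\bar y_t-\theta Z_0$ |
| $X_t=t\theta+\sum_{i=0}^{T-1}(t-i)_+y_i$ | $Z_i=\sum_{t=1}^T(t-i)_+\bar y_t$ |
| $u_t=X_t-R_t\ge0,\quad 1\le t\le T$ | $\bar u_i=C_i-Z_i\ge0,\quad 0\le i<T$ |
| $y_i\ge0$ | $\bar y_t\ge0$ |

The common optimum $f(\theta)$ is convex and piecewise linear. It differs from the minimum total cost by an affine function of $\theta$. The variables $y$ and $\bar y$ are the second differences, or *bends*, of the curves $X$ and $Z$. Regardless of signs,

$$\sum C_iy_i-\Bigl(\sum R_t\bar y_t-\theta Z_0\Bigr)=\sum y_i\bar u_i+\sum u_t\bar y_t. \tag{1}$$

Call $y_i,\bar u_i$ *partners*, and likewise $u_t,\bar y_t$. In complementary bases exactly one of each pair of partners is basic.

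The procedure in #6 of [1], where $\theta=0$, has two parts.

**Start.** Find the earliest $a\le T$ maximizing $R_a/a$. Set $Z=0$ from $a$ onward. Swing a ruler about $(a,Z_a)$ until it meets a point $(\bar a,C_{\bar a})$ with $\bar a<a$, and continue $Z$ leftward along the ruler. Repeat the choice and the swing with $\bar a$ in place of $T$, until the contact is at time 0. The basic dual variables are the $\bar y$ at the centers of rotation and the $\bar u$ away from the contacts.

**Iteration.** Take the most negative variable of the complementary primal solution. Increase its partner until a basic dual variable falls to zero, and exchange the two. Stop when the primal solution is feasible.

## 3. A CHAIN OF LEVERS

A straight piece of $Z$ touching $C$ at one point acts as a lever: lowering one end raises the other. We assemble such levers in pairs.

Let $T=8m$ and $\tau_k=T-8k$. *Stage* $k$, for $1\le k\le m$, covers the times $[\tau_k,\tau_k+8]$, so stages are numbered backward in time. It has an integer *weight* $w_k$, an integer *shift* $\alpha_k\ge0$, and two marked times called *pegs*. There are four types.

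| Type | Pegs | Rule | Ratio $\rho_k$ |
|---|---|---|---|
| up | $\tau_k+3,\ \tau_k+7$ | $v_k=9v_{k-1}+4\alpha_k$ | $9$ |
| down | $\tau_k+1,\ \tau_k+5$ | $v_k=v_{k-1}/9$ | $1/9$ |
| switch | $\tau_k+3,\ \tau_k+6$ | $v_k=\sigma_k(3v_{k-1}+4\alpha_k)$ | $3\sigma_k$ |
| stop | $\tau_k,\ \tau_k+6$ | $v_k=0$ | $0$ |

Only stage $m$ may be a stop. Down and stop stages have shift zero, and we require $w_m\ge0$. Starting from $v_0=0$, each choice $\sigma$ of signs $\sigma_k=\pm1$ at the switches determines $v_1,\dots,v_m$. The chain is *open* if $3v_{k-1}+4\alpha_k>0$ at every switch for every $\sigma$. Define marginal values by

$$\pi_m=w_m-\theta,\qquad \pi_{k-1}=w_{k-1}+\rho_k\pi_k\quad(2\le k\le m). \tag{2}$$

Let the integer $H\ge1$ bound all $|w_k|$, all $\alpha_k$, and all $|v_k|$ for every $\sigma$. Put $M=32H$. The left peg of a switch is *loose*, and all other pegs are *firm*. The midpoint $\tau_k+4$ of a switch is its *hinge*.

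**Costs.** Let $G$ be the dual curve with bend $\alpha_k$ at the hinge of each switch $k$, bend $M$ at the other times $4,8,\dots,T$, and no further bends. Put

$$C_i=\begin{cases}G_i+\alpha_k&\text{at the left peg of stage }k,\\ G_i&\text{at a right peg},\\ G_i+M&\text{otherwise.}\end{cases}$$

**Requirements.** For $t$ divisible by 4 put

$$R_t=M\sum_{s\text{ firm}}(t-s)_++\sum_kw_k(t-\tau_k)_+, \tag{3}$$

and in general put $R_t=R_{4\lfloor t/4\rfloor}$.

**Bases.** Let $B(\sigma)$ have the following $T$ nonbasic dual variables:

- $\bar y_t$ for each $t$ not divisible by 4;
- $\bar u_s$ at each firm peg;
- at each switch, the $\bar u$ of the loose peg if $\sigma_k=1$, or the $\bar y$ of the hinge if $\sigma_k=-1$.

The last of these is the *control* of the switch.

**Lemma 1:** *Suppose the chain is open.*

*(a) $R$ and $C$ arise from data at most $9HT^2$, with $c_t=d_t=1$.*

*(b) Each $B(\sigma)$ is a nondegenerate feasible dual basis, with $Z_0=G_0+v_m$. Bringing in the control of a switch reverses that one sign.*

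*(c) Suppose all $|\pi_k|\le H$ for the given $\sigma$ and $\theta\ge0$. Then the partner of the control of switch $k$ equals $4\sigma_k\pi_k$. If these numbers are all non-negative, $B(\sigma)$ is optimal. If the chain ends in a stop, all other basic primal variables are positive, whatever the signs of these numbers.*

*(d) If the chain ends in a stop, the Start of #2 produces $B(1,\dots,1)$.*

**Proof:** (a) We have $R_0=0$ and $R_4\ge0$. Each multiple $t$ of 4 with $0<t<T$ is within distance 3 of a right peg, which is firm. Hence

$$R_{t+4}-2R_t+R_{t-4}\ge M-4H>0, \tag{4}$$

and $R$ is non-decreasing. With $s=T-i\ge1$,

$$C_i\ge G_i\ge M\sum_{k\ge0}(s-8k)_+\ge Ms^2/16\ge s+s(s+1)/2.$$

Thus $c_t=d_t=1$ leaves $e_i\ge0$. Finally $R_T\le MT^2/4+HT^2/8$ and $C_i\le MT^2/4+M$, and both are at most $9HT^2$.

(b) If $Z$ bends only at multiples of 4, then $z=Z-G$ is linear on each half of each stage. Write $v_k=z_{\tau_k}$ and $h_k=z_{\tau_k+4}$; then $v_0=0$. Contact at the right peg gives $h_k=-3v_{k-1}$ in an up stage, $h_k=-v_{k-1}/3$ in a down stage, and $h_k=-v_{k-1}$ otherwise. Contact at a firm left peg then gives the rule in the table. At a switch,

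$$\bar u_{\tau_k+3}=\tfrac14(3v_{k-1}+4\alpha_k-v_k),\qquad \bar y_{\tau_k+4}=\tfrac14(3v_{k-1}+4\alpha_k+v_k). \tag{5}$$

So setting the nonbasic variables to zero determines $Z$, with the $v_k$ of the table.

The basic member of (5) is positive because the chain is open. Since $|z|\le3H$, every other basic variable is at least $M-3H$. Two of these bases differing in one sign share $T-1$ nonbasic variables. Being nondegenerate, they are joined by the stated pivot.

(c) By (1), the partner of a nonbasic variable is the rate at which the dual objective falls when that nonbasic variable alone is raised. For $Z$ bending only at multiples of 4, (3) shows that this objective is

$$\text{constant}-M\sum_{s\text{ firm}}\bar u_s+\sum_kw_kv_k-\theta v_m .$$

By (2), a unit increase of $v_k$, carried through the later stages, adds $\pi_k$.

Raising a control by 1 lowers $\sigma_kv_k$ by 4, so its partner is $4\sigma_k\pi_k$. Raising $\bar u_s$ by 1 at a firm left peg changes $v_k$ by at most 4. At a right peg it changes $h_k$ by at most 4, and so $v_k$ by at most 12. Thus $y_s\ge M-12H$ at every firm peg.

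If all $\sigma_k\pi_k\ge0$, then $y\ge0$, $X$ is non-decreasing, and $X\ge R$ at multiples of 4. Hence $X\ge R$ throughout, and the basis is optimal.

If the chain ends in a stop, there is a firm peg at time 0, and the peg preceding each loose peg in time is firm. Therefore $X$ rises by at least $M-16H=16H$ in every period. At multiples of 4 we have $X_t-R_t\ge-4H$. Hence $u_t>0$ at all other times.

(d) Here $R_4>0$. By (4), $R_t/t$ increases strictly along the multiples of 4. Its maximum over $t\le s$, for $s\ge4$, is therefore attained only at $4\lfloor s/4\rfloor$.

The curve $Z$ of $B(1,\dots,1)$ bends at each positive multiple of 4. It lies below $C$, touching it exactly at the pegs. Its segment on $[t-4,t]$, extended leftward, thus touches $C$ only at the peg of that interval and passes below all other points. So the Start draws these segments in turn, ending at the peg at time 0. ∎

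## 4. THE NUMBER OF ITERATIONS

**Theorem 1:** *For each $n\ge1$ the ruler procedure takes exactly $2^n-1$ iterations on*

*(a) a problem with $T=8(n+1)$ and data at most $54\cdot9^nT^2$;*

*(b) a problem with $T=8(n^2+3n+1)$ and data at most $54T^2$.*

*In both, $c_t=d_t=1$, and no tie or degenerate basis is met.*

Unspecified weights and shifts in the examples are zero.

**Example 1.** Take $n$ switches, with $\alpha_k=9^k$ and $w_n=-1$, followed by a stop. If $|v_{k-1}|\le6\cdot9^{k-1}$, then $3v_{k-1}+4\alpha_k$ lies between $2\cdot9^k$ and $6\cdot9^k$. So the chain is open and we may take $H=6\cdot9^n$. Also $|\pi_k|\le3^{n-1}$ at $\theta=0$.

To avoid large shifts, we magnify $v$, apply a unit shift, and reduce it again.

**Example 2.** For $j=1,\dots,n$, *block* $j$ consists of $n+1-j$ up stages, the last having shift 1, then $n+1-j$ down stages, and then a switch. The blocks contain $n^2+2n$ stages in all.

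Put $\varepsilon_j=9^{j-n-1}$, and suppose $|v|\le2\varepsilon_j$ on entering block $j$. After the up stages $v\in[2,6]$, and after the down stages $v\in[2\varepsilon_j,6\varepsilon_j]$. After the switch, $|v|\le18\varepsilon_j=2\varepsilon_{j+1}$. By induction the chain is open, $|v|\le6$ throughout, and $|v|\le2$ at the end.

Follow the blocks by $n$ down stages, the last having weight $-1$, and a stop. Traversed backward, the up and down stages of a block shrink $\pi$ and then restore it. Hence all $|\pi_k|\le1$ at $\theta=0$, and we may take $H=6$.

**Proof of Theorem 1:** In either example, number the switches and their signs $1,\dots,n$. By Lemma 1(c), the only primal variables that can be negative at $B(\sigma)$ have the values

$$-4\kappa\,3^{\,n-j}\sigma_j\sigma_{j+1}\cdots\sigma_n\qquad(j=1,\dots,n),$$

where $\kappa=1$ in Example 1 and $\kappa=9^{-n}$ in Example 2.

Form a binary number whose digit of value $2^{j-1}$ is 1 exactly when the $j$-th variable is negative. At the start it is $2^n-1$. Each iteration selects the lowest digit equal to 1, say the $j$-th, and reverses $\sigma_j$. This reverses digits $1,\dots,j$ and no others, and so subtracts 1. The procedure stops at zero. ∎

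There are at most $4^T$ bases, so for nondegenerate runs (a) is best possible apart from the constant in the exponent.

## 5. COST CURVES WITH MANY PIECES

Let $N(T,U)$ be the greatest number of linear pieces of $f$ on $\theta\ge0$, over problems with at most $T$ periods and data at most $U$. A lower bound on $N$ applies to any method that traces the optimum as $\theta$ varies. It also applies to any dynamic program that lists the pieces of its value function.

**Theorem 2:** *For all large $T$ and $T^3\le U\le2^{T/24}$,*

$$N(T,U)\ge U\cdot2^{\sqrt T/5}.$$

**Proof:** Say that an open chain, with its last weight not yet assigned, has *scale* $A$ if for every $\sigma$:

1. the last $v$ satisfies $|v|<4A$;
2. some value of the last $\pi$ gives, through (2), $|\pi_k|<3A$ at all stages and $\sigma_k\pi_k>0$ at all switches.

Take the $n$ blocks of Example 2, and give each of the first $n-1$ switches weight $-1$. The marginal values $q_j$ at successive switches satisfy $q_{j-1}=-1+3\sigma_jq_j$. For a given $\sigma$ choose

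$$q_1=\sigma_1/2,\qquad q_j=\sigma_j(1+q_{j-1})/3. \tag{6}$$

Then $0<\sigma_jq_j\le1/2$, and all $|\pi_k|\le3/2$. This chain has scale 1.

Next take a chain of integer scale $A$ and give its last stage weight $-3A$. Append a switch with shift $3A$ and weight $-2A$, a switch with shift $18A$ and weight 0, and a down stage.

At the new switches $3v+4\alpha$ lies in $(0,24A)$ and $(0,144A)$ respectively. The final $|v|$ is thus below $16A$. If $\pi$ is the value supplied by condition 2 and $\sigma',\sigma''$ are the new signs, use the marginal values

$$\pi'=\sigma'(\pi+3A)/3,\qquad \pi''=\sigma''(\pi'+2A)/3,\qquad \pi'''=9\pi''.$$

They satisfy (2), with $0<\sigma'\pi'<2A$, $0<\sigma''\pi''<4A/3$, and $|\pi'''|<12A$. The new chain has scale $4A$.

Do this $p$ times and assign the last weight $3\cdot4^p$. We may take $H=36\cdot4^p$. For each $\sigma$, condition 2 holds at some $\theta=3\cdot4^p-\pi_m>0$, and hence on an open interval. By Lemma 1, $f$ has slope $-G_0-v_m$ on that interval.

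Different $\sigma$ give different $v_m$. Indeed, at a switch of an open chain $\sigma_k$ is the sign of $v_k$, so the rules can be run backward from $v_m$. We therefore have at least $2^n4^p$ pieces, with $8(n^2+2n)+24p$ periods.

Choose $n=\lfloor\sqrt T/4\rfloor-1$, and the largest $p$ with $324\cdot4^pT^2\le U$. Then $8(n^2+2n)\le T/2$ and $24p\le T/2$, and the data are at most $U$. The number of pieces is at least $2^{\sqrt T/4-2}U/(1296T^2)$, which suffices for large $T$. ∎

## 6. A SPECIAL SPLITTING PROPERTY

Now consider any problem with $T$ periods and data at most $U$. Put

$$L=\sqrt T,\qquad D=4\exp(10L).$$

Use the formulas of #2 for $X$ and $Z$ at all times $-1,\dots,T+1$. Set $C_T=C_{T+1}=0$ and $u_0=\bar y_0=y_T=\bar u_T=0$. An *optimal pair* $(X,Z)$ consists of optimal curves for some common $\theta$.

Let $\delta X$ be the difference of two primal curves and $\delta Z$ the difference of two dual curves. Put $W_t=\delta X_{t-1}\delta Z_t-\delta X_t\delta Z_{t-1}$. Expanding $W_{t+1}-W_t$ and summing gives the discrete Green identity

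$$W_b-W_a=\sum_{a\le t<b}(\delta u_t\,\delta\bar y_t+\delta y_t\,\delta\bar u_t). \tag{7}$$

It holds for arbitrary sequences on $[a-1,b]$, with bends and slacks defined as before.

Fix times $0=t_0<t_1<\dots<t_\nu<t_{\nu+1}=T+1$, called *cuts*. Each imposes a condition and carries a *state* $(\xi,\eta)$:

| Kind of cut | Condition | $\xi$ | $\eta$ |
|---|---|---|---|
| stock cut at $t$ | $X_t=R_t$ | $X_{t-1}$ | $Z_t$ |
| price cut at $t$ | $Z_t=C_t$ | $X_t$ | $-Z_{t-1}$ |
| final cut at $T+1$ | $Z_T=Z_{T+1}=0$ | $0$ | $0$ |

Time 0 is a stock cut, with state $(-\theta,Z_0)$. For curves *respecting* the cuts, that is, satisfying these conditions, $W=\delta\xi\,\delta\eta$ at each cut.

For the difference of two optimal pairs, complementary slackness makes every term on the right of (7) non-positive. Since $W_{T+1}=0$, two such pairs respecting the cuts satisfy

$$0\le\delta\xi_a\,\delta\eta_a\le\delta\xi_0\,\delta\eta_0\qquad\text{at every cut }a. \tag{8}$$

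**Interpretation:** At a cut, each curve passes on just one free number. The optimal states at that cut are ordered, with both coordinates increasing together.

For a finite set $A$ of integers, let $\gamma(A)=\prod(1+g)$ over the gaps $g$ between consecutive elements. Adding elements cannot decrease $\gamma$. If $A$ and $A'$ have the same least element, then $\gamma(A\cup A')\le\gamma(A)\gamma(A')$, since the gap preceding any element can only shrink in the union.

**Lemma 2:** *Fix $b$. Consider sets $I$ of integers less than $b$ with $\gamma(I\cup\{b\})\le D$, and sets $S$ of integers at most $b$, such that $((t-i)_+)_{t\in S,\,i\in I}$ is square and nonsingular. There are at most $3D^4$ such pairs $(I,S)$, and each determinant is at most $D$ in absolute value.*

**Proof:** Let $I=\{i_1<\dots<i_k\}$, $i_{k+1}=b$, and $g_l=i_{l+1}-i_l$. Put

$$\psi_l(t)=\bigl[(t-i_l)_+-(t-i_{l+1})_+\bigr]/g_l,\qquad \psi_{k+1}=0.$$

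Column operations show that the determinant is $\prod g_l$ times that of the matrix with columns $\psi_l-\psi_{l+1}$. This matrix is non-negative with row sums at most 1, so its determinant is at most 1 in absolute value. This gives the bound $D$.

Among times $t\le b$, column $l$ is nonzero at no more than $g_l+g_{l+1}$ places, where $g_{k+1}=0$. Nonsingularity requires a matching of columns to rows through nonzero entries. So a given $I$ admits at most $\prod(g_l+g_{l+1})\le D^2$ sets $S$.

Finally, the sum of $\gamma(I\cup\{b\})^{-2}$ over all $I$ is $\sum_{k\ge0}\bigl(\sum_{g\ge1}(1+g)^{-2}\bigr)^k<3$. Hence there are at most $3D^2$ admissible sets $I$. ∎

For consecutive cuts $a<b$, call a curve *light* if its bend times in $[a,b)$, together with $a$ and $b$, form a set with $\gamma\le\exp(5L)$.

**Lemma 3:** *For consecutive cuts $a<b$ there is a set $\Lambda$ of at most $6D^4$ rationals, with denominators at most $D$, having the following property. Let $(X,Z)$ and $(X^*,Z^*)$ be optimal pairs respecting the cuts.*

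*(i) If $X,X^*$ are light, $\eta_b=\eta_b^*$, and $\eta_a\ne\eta_a^*$, then the closed interval between $\xi_a$ and $\xi_a^*$ meets $\Lambda$.*

*(ii) If $Z,Z^*$ are light, $\xi_b=\xi_b^*$, and $\xi_a\ne\xi_a^*$, then the closed interval between $\eta_a$ and $\eta_a^*$ meets $\Lambda$.*

**Proof:** (i) Let $I$ consist of $a-2$, $a-1$, and the bend times of $X$ and $X^*$ in $[a,b)$. Then $\gamma(I\cup\{b\})\le D$. Let $P$ be the polyhedron of coefficient vectors $\beta$ of sequences

$$Y_t=\sum_{i\in I}\beta_i(t-i)_+\qquad(a-1\le t\le b)$$

such that $\beta_i\ge0$ for $i\ge a$, $Y_t\ge R_t$ for $a\le t<b$, and $Y$ respects any stock cut at $a$ or $b$. The restrictions of $X$ and $X^*$ give points of $P$. With $\Delta^2$ the second difference, put

$$\Phi(Y)=\sum_{a\le t<b}\bigl[(Y_t-R_t)\bar y_t+(\Delta^2Y_t)\bar u_t\bigr],$$

and define $\Phi^*$ in the same way from $Z^*$. Both are non-negative on $P$, and $\Phi(X)=\Phi^*(X^*)=0$.

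Apply (7) to the difference of two points of $P$ and to $Z-Z^*$. Since $\eta_b=\eta_b^*$,

$$\Phi^*=\Phi+(\eta_a-\eta_a^*)\,\xi_a+\text{constant}\quad\text{on }P.$$

So the convex polyhedral function $\varphi(\xi)=\min\{\Phi(Y):Y\in P,\ \xi_a(Y)=\xi\}$ has subgradient 0 at $\xi_a(X)$ and a nonzero subgradient at $\xi_a(X^*)$. It must have a breakpoint, or an end of its domain, at some $\lambda$ in the closed interval between them.

The point $(\lambda,\varphi(\lambda))$ is a vertex of the image of $P$ under $(\xi_a,\Phi)$. Hence $\xi_a=\lambda$ on some minimal face of $P$. That face is an affine space defined by equations $\beta_i=0$ and $Y_t=R_t$. A basic solution of these equations is determined by a nonsingular system with columns $I'\subseteq I$ and rows $S$, of the kind in Lemma 2.

Now $\lambda$ is an integer combination of the coordinates of that solution, and $R$ is integral. So $\lambda$ has denominator at most $D$ and depends only on $(I',S)$. Put into $\Lambda$ all values obtainable from such systems, at most $3D^4$ in number.

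(ii) Reverse time. Use the sequences $V_i=\sum_{t\in K}\beta_t(t-i)_+$ on $[a-1,b]$, where $K$ consists of $b$, $b+1$, and the bend times of $Z,Z^*$ in $[a,b)$. Then $\gamma(\{a-1\}\cup K)\le D$. Impose $\beta_t\ge0$ for $t<b$, $V_i\le C_i$ for $a\le i<b$, and any price or final cut at $a$ or $b$. In place of $\Phi$ use

$$\sum_{a\le t<b}\bigl[u_t\Delta^2V_t+y_t(C_t-V_t)\bigr].$$

By (7), this and its starred version differ by a nonzero multiple of $\eta_a$ plus a constant. The same argument, with the mirror image of Lemma 2, adds at most $3D^4$ values to $\Lambda$. ∎

## 7. THE MATCHING UPPER BOUND

**Theorem 3:** *For all $T,U\ge1$,*

$$N(T,U)=O\bigl(U\exp(66\sqrt T)\bigr).$$

**Proof:** Let $f$ have $N_0\ge1$ breakpoints in $\theta>0$. They lie in $(0,U]$, since $f=0$ for $\theta\ge U$.

For each breakpoint $\theta$, choose a primal optimum $X$ at $\theta$. Choose an optimal pair $(X',Z)$ in the interior of the piece on its left, and a dual optimum $Z'$ in the interior of the piece on its right. A dual optimum at an interior point remains optimal on the closed piece. Thus $(X,Z)$, $(X',Z)$ and $(X,Z')$ are all optimal pairs, and

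$$X_{-1}\ne X'_{-1},\qquad Z_0\ne Z'_0. \tag{9}$$

**Step 1. Many breakpoints share one system of cuts.**

For a given breakpoint, call $t\in[1,T]$ an *event* if $X$ or $Z$ bends there. Label it "stock" if $Z$ bends, and "price" otherwise. By complementary slackness, all four curves $X,X',Z,Z'$ respect a cut placed at any event with its label.

Give each event the size $\sqrt g$, where $g$ is its distance from the preceding event, or from 0 if it is the first. Read the events in order, closing a group whenever its total size reaches $L$. Each closed group has size in $[L,2L)$, and the remainder has size below $L$. There are at most $L$ closed groups, since $\sum\sqrt g\le T$.

A *selection* consists of one labelled event from each closed group. Use it as a system of cuts, together with 0 and $T+1$. Between consecutive cuts the square roots of the gaps sum to at most $5L$. (For the last interval the three contributions are at most $2L$, $L$, and $\sqrt{T+1}\le2L$.) Since $\ln(1+g)\le\sqrt g$, both $X$ and $Z$ are light between every two consecutive cuts.

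Give each labelled subset $Q$ of $\{1,\dots,T\}$ the mass $L^{-|Q|}$. The total mass is $(1+2/L)^T\le\exp(2L)$.

If a closed group has $k$ events whose gaps sum to $\ell$, Cauchy's inequality gives $k\ell\ge L^2$. Hence $k/L\ge L/\ell\ge\exp(-\ell/L)$. The selections of any one breakpoint therefore have total mass

$$\prod(k/L)\ge\exp(-T/L)=\exp(-L).$$

By averaging, some $Q$ is a selection for at least $N_0\exp(-3L)$ breakpoints. Keep only these, and fix the cuts given by $Q$. Here $\nu=|Q|\le L$. The *states* of a breakpoint are those of its pair $(X,Z)$.

**Step 2. Divide the breakpoints into narrow classes.**

We have $0\le Z_0\le C_0\le3T^2U$. Classify the remaining breakpoints by $\lfloor D^2(\xi_0+\eta_0)\rfloor$. There are at most $5T^2UD^2$ classes.

Within a class, $\delta\xi_0$ and $\delta\eta_0$ do not have opposite signs, so each is less than $D^{-2}$ in absolute value. By (8),

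$$\delta\xi_a\,\delta\eta_a<D^{-4}\quad\text{at every cut }a. \tag{10}$$

**Step 3. Count one class.**

Call a breakpoint *live* at a cut if there $\xi(X)\ne\xi(X')$ and $\eta(Z)\ne\eta(Z')$. Let $\Omega_j$ be the set of states at $t_j$ of the members of the class that are live at $t_j$. By (9), and because $\xi_0=-\theta$, the size of the class is $|\Omega_0|$. Also $\Omega_{\nu+1}$ is empty.

No vertical line contains three points of $\Omega_j$. Otherwise, replacing $X$ by $X'$ would move the middle point horizontally, and (8) would fail against one of the outer points. Using $Z'$, the same holds for horizontal lines.

Put $a=t_j$ and $b=t_{j+1}$. For each point of $\Omega_j$ choose one live member having that state.

Suppose first that this member is not live at $b$. If $\eta_b(Z)=\eta_b(Z')$, apply Lemma 3(i) to $(X,Z)$ and $(X,Z')$ to obtain $\xi_a\in\Lambda$. Otherwise $\xi_b(X)=\xi_b(X')$, and Lemma 3(ii), applied to $(X,Z)$ and $(X',Z)$, gives $\eta_a\in\Lambda$. Neither application needs $X'$ or $Z'$ to be light. These cases account for at most $4|\Lambda|\le24D^4$ points.

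Each remaining point leads to a point of $\Omega_{j+1}$, namely the state of its chosen member at $b$. We claim that at most six lead to the same point.

Suppose seven do, and list them in the increasing order given by (8) as $s_1,\dots,s_7$. No three share a coordinate, so $s_1,s_3,s_5,s_7$ increase strictly in both coordinates. By Lemma 3(i), each of the disjoint intervals

$$[\xi(s_1),\xi(s_3)],\qquad[\xi(s_5),\xi(s_7)]$$

contains a rational with denominator at most $D$. Hence $\xi(s_7)-\xi(s_1)\ge D^{-2}$. Lemma 3(ii) gives $\eta(s_7)-\eta(s_1)\ge D^{-2}$ in the same way. This contradicts (10).

Consequently

$$|\Omega_j|\le6|\Omega_{j+1}|+24D^4,$$

and so $|\Omega_0|\le29\cdot6^LD^4$. Combining the three steps,

$$N_0\le\exp(3L)\cdot5T^2UD^2\cdot29\cdot6^LD^4=O\bigl(U\exp(66L)\bigr).\qquad∎$$

Theorems 2 and 3 together give $N(T,U)=U\cdot2^{\Theta(\sqrt T)}$ for $T^3\le U\le2^{T/24}$.

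## 8. MORE GENERAL CASES

Theorem 3 does not follow merely from small coefficients and a staircase matrix. Consider maximizing $(3-\theta)v_n-\sum_{k<n}v_k$ subject to

$$|v_k|\le3v_{k-1}+4s_k,\qquad s_k=9s_{k-1},\qquad v_0=0,\quad s_0=1.$$

Like the production problem, this carries two numbers from each period to the next, and its coefficients are at most 9. Yet (6) supplies positive multipliers for every sign vector on some interval of $\theta$, so its optimum has at least $2^n$ pieces. It keeps the scale of the shifts in a variable of its own. The production problem has no second free variable at a cut, and Example 2 instead rebuilds the scale before each switch, at a cost of order $n$ periods.

Theorem 2 also holds when production may decrease, as in #7 of [1]. Charge $2T^2$ for each unit decrease of rate in the examples. This is at least the resulting saving in production and storage. Deleting all decreases then preserves feasibility and does not raise the cost, so $f$ is unchanged.

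We have proved Theorem 3 only for expanding production, and it counts pieces rather than pivots. Whether the ruler procedure can take more than $2^{O(\sqrt T)}$ nondegenerate iterations on polynomially bounded data is left open.
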